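\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\theta}
\newcommand{\vt}{\vartheta}
\newcommand{\G}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\tsig}{\tilde\sigma}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{Bernstein--von Mises theorems for robust posteriors in conditionally heteroscedastic time series without stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

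\begin{document}
\maketitle

\begin{abstract}
The posterior distribution built from the density power divergence (DPD) protects Bayesian inference on volatility against outliers. Lee and Song (2026) proved a Bernstein--von Mises theorem for it when the series is strictly stationary and the tuning parameter $\G$ is fixed. We show that stationarity can be replaced by recurrence. The normal approximation then holds almost surely, uniformly over compact sets of tuning parameters, and, under additional smoothness, with an explicit rate. For GARCH$(p,q)$ models we determine the exact range of validity: for fixed $\G>0$, the theorem holds if and only if the top Lyapunov exponent $\lambda$ satisfies $\lambda\le0$. When $\lambda=0$ no stationary solution exists, yet all parameters, including the intercept, are estimated at rate $n^{1/4}$ with a mixed normal limit. When $\lambda>0$ the posterior converges to a distribution equivalent to the prior. In that case, for Gaussian innovations, the theorem is restored for the ARCH and GARCH coefficients exactly when the tuning parameter tends to zero.
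\end{abstract}

\section{Introduction}

A few atypical returns can dominate the likelihood of a volatility model, and with it the posterior distribution. One remedy is to update the prior with a robust divergence. Ghosh and Basu (2016) did this with the density power divergence (DPD) of Basu et al.\ (1998), whose tuning parameter $\G$ sets the balance between robustness and efficiency. Large-sample inference from such a posterior rests on a Bernstein--von Mises (BvM) theorem. See, for example, Miller (2021) for generalized posteriors, and Marusic et al.\ (2025) and Fujisawa et al.\ (2026) for recent robust versions.

For conditionally heteroscedastic time series, the closest result is due to Lee and Song (2026). For a strictly stationary and ergodic series and a fixed $\G$, they proved that the DPD-based posterior is asymptotically normal around the minimum DPD estimator (MDPDE) and that its mean is asymptotically equivalent to the MDPDE. Building on S.~Lee and Song (2009), they verified their assumptions for stationary Gaussian GARCH models.

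A GARCH model has a strictly stationary solution exactly when its top Lyapunov exponent $\lambda$ is negative (Bougerol and Picard, 1992), so stationarity is a restriction on the unknown parameter. For quasi-likelihood estimation of the ARCH and GARCH coefficients it has been relaxed by Jensen and Rahbek (2004), Chan and Ng (2009), and Francq and Zako\"ian (2012, 2013); see also Linton et al.\ (2010) for least absolute deviations. The boundary $\lambda=0$ is delicate even for first-order models. Francq and Zako\"ian need an extra assumption there, and Tao et al.\ (2024) leave this case open. Moreover, these results do not transfer to the DPD. The DPD objective weights each observation by a negative power of its volatility, so it learns almost nothing from periods of high volatility, which drive the quasi-likelihood theory.

In this study, we show that the relevant property is recurrence: the volatility must keep returning to moderate levels, but may do so with frequency zero. We therefore replace the stationary law by a possibly infinite invariant measure. This device is familiar from inference for null recurrent Markov processes (H\"opfner and L\"ocherbach, 2003; Li et al., 2016), and normalizing a posterior by the observed information goes back at least to Heyde and Johnstone (1979). Recurrence and invariant measures of critical affine recursions were studied by Babillot et al.\ (1997), Brofferio et al.\ (2021), Aoun et al.\ (2024), and Grama et al.\ (2026). We prove directly the facts of this kind that we need for GARCH matrices. The remaining difficulty is to control the volatility filter, which depends on the whole past, uniformly in the parameter and under an infinite measure.

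We make three contributions. First, we prove a BvM theorem that contains that of Lee and Song (2026), does not assume stationarity, allows a data-dependent $\G$, and gives a rate. Second, for GARCH$(p,q)$ models, whose innovations may have infinite variance, we show that the theorem holds if and only if $\lambda\le0$, and we find the rate and the limit law at $\lambda=0$. Third, for explosive Gaussian models, we characterize the tuning sequences that restore the theorem for the ARCH and GARCH coefficients. This gives one data-driven posterior that is asymptotically normal for these coefficients whatever the sign of $\lambda$.

Section~\ref{sec:main} states the results and Section~\ref{sec:concl} discusses their scope. All proofs are in the Appendix.

\section{Main results}\label{sec:main}

We observe
\[
X_t=\sigma_t(\T_0)\,\ep_t,\qquad t\ge1,
\]
where $\sigma_t(\T_0)$ is measurable with respect to the past $\mF_{t-1}$, and $\ep_t$ is independent of $\mF_{t-1}$ with a known density $f$. The true value $\T_0$ is an interior point of a compact set $\Theta\subset\R^d$, and $\tsig_t^2(\T)$ is the conditional variance computed from the data by recursion. We write $\pa^k$ for the array of $k$th derivatives in $\T$ and $\|\cdot\|$ for the Euclidean norm.

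\subsection{The DPD-based posterior}

For $\G>0$, let
\[
m_\G(x,v)=v^{-\G/2}\Big\{\frac1\G f^\G\Big(\frac{x}{\sqrt v}\Big)-\frac1{1+\G}\int f^{1+\G}\Big\},
\qquad \tilde q_t^{(\G)}(\T)=m_\G\big(X_t,\tsig_t^2(\T)\big),
\]
and $\tQ_n^{(\G)}=\sum_{t=1}^n\tilde q_t^{(\G)}$. Given a prior density $\pi$ on $\Theta$, the DPD-based posterior is
\[
\Pi_{\G,n}(d\T)\propto\exp\big(\tQ_n^{(\G)}(\T)\big)\pi(\T)\,d\T .
\]
Its mean is denoted by $\hat\T^{EDPE}_{\G,n}$. The MDPDE $\hat\T_{\G,n}$ is a maximizer of $\tQ_n^{(\G)}$ over $\Theta$, and
$H_{\G,n}=-\pa^2\tQ_n^{(\G)}(\hat\T_{\G,n})$ is the observed information.

For a distribution $\Pi$, a point $\bar\T$, and a positive definite matrix $H$, let $p$ be the density of $H^{1/2}(\T-\bar\T)$ under $\Pi$. We measure the error of the normal approximation by
\[
\mE_k(\Pi;\bar\T,H)=\int(1+\|z\|)^k\,|p(z)-\phi(z)|\,dz,\qquad k\ge0,
\]
where $\phi$ is the standard normal density. Thus $\mE_0$ is twice the total variation distance between $\Pi$ and $\mathcal N(\bar\T,H^{-1})$.

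\subsection{Asymptotic properties under recurrence}

Fix a compact set $\Gamma\subset(0,\infty)$ and a closed ball $U\subset\Theta$ centered at $\T_0$. We write $\mu(F)=\int F\,d\mu$. A transformation is called conservative if almost every point of each measurable set returns to that set. The following assumption replaces stationarity.
\begin{enumerate}
\item[\bf A1.] There are a $\sigma$-finite measure space $(\Omega,\mu)$, a conservative, ergodic, measure-preserving map $T$ on it, and functions $X_t=X_0\circ T^t$, such that every Borel property of $(X_t)_{t\ge1}$ that holds $\mu$-a.e.\ holds almost surely for the observed series.
\end{enumerate}
Take a function $Z>0$ with $\mu(Z)=1$ and let $N_n=\sum_{t=1}^nZ\circ T^t$. By Hopf's ratio ergodic theorem (Aaronson, 1997, Section 2.2), for every $F$ with integrable positive part,
\begin{equation}\label{hopf}
N_n\to\infty\quad\text{and}\quad \frac1{N_n}\sum_{t=1}^nF\circ T^t\longrightarrow\mu(F)\qquad\mu\text{-a.e.}
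\end{equation}
Hence $N_n$ acts as an effective sample size. The remaining assumptions concern functions on $\Omega$.
\begin{enumerate}
\item[\bf A2.] There are functions $q_t^{(\G)}(\T)=q_0^{(\G)}(\T)\circ T^t$ such that $q_t^{(\G)}(\T)$ and $\tilde q_t^{(\G)}(\T)$ are continuous on $\Gamma\times\Theta$, their first two derivatives in $\T$ are continuous on $\Gamma\times U$, and
\[
\mu\Big(\sup_{\Gamma\times\Theta}\{q_0^{(\G)}(\T)\}^++\sup_\Gamma|q_0^{(\G)}(\T_0)|+\sup_{\Gamma\times U}\|\pa^2q_0^{(\G)}(\T)\|\Big)<\infty .
\]
\item[\bf A3.] $\displaystyle\sum_{t=1}^n\Big(\sup_{\Gamma\times\Theta}|\tilde q_t^{(\G)}-q_t^{(\G)}|+\sup_{\Gamma\times U}\|\pa^2\tilde q_t^{(\G)}-\pa^2q_t^{(\G)}\|\Big)=o(N_n)$ $\mu$-a.e.
\item[\bf A4.] For each $\G\in\Gamma$, the function $\mu(q_0^{(\G)}(\T))$ has a unique maximum at $\T_0$, and $\mJ_\G=-\mu(\pa^2q_0^{(\G)}(\T_0))$ is positive definite.
\item[\bf A5.] The functions $\tilde q_t^{(\G)}$ are three times continuously differentiable on $U$, and\\ $\sum_{t=1}^n\sup_{\Gamma\times U}\|\pa^3\tilde q_t^{(\G)}\|=O(N_n)$ $\mu$-a.e.
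\end{enumerate}
Assumption {\bf A5} is used only for the rate. In {\bf A2}, only the positive part of $q_0^{(\G)}$ is dominated on all of $\Theta$. This matters because, when $\mu$ is infinite, $\mu(q_0^{(\G)}(\T))$ may equal $-\infty$.

\begin{theorem}\label{thm:general}
Suppose that {\bf A1}--{\bf A4} hold and that $\pi$ is positive and continuous at $\T_0$. Then, almost surely and uniformly in $\G\in\Gamma$, we have $\hat\T_{\G,n}\to\T_0$, the smallest eigenvalue of $H_{\G,n}$ tends to infinity, and for every $k\ge0$,
\[
\mE_k(\Pi_{\G,n};\hat\T_{\G,n},H_{\G,n})\longrightarrow0,\qquad
H_{\G,n}^{1/2}\big(\hat\T_{\G,n}^{EDPE}-\hat\T_{\G,n}\big)\longrightarrow0 .
\]
If also {\bf A5} holds and $\pi$ is Lipschitz near $\T_0$, both quantities are $O(\|H_{\G,n}\|^{-1/2})$, almost surely and uniformly in $\G\in\Gamma$.
\end{theorem}

\begin{remark}
For a stationary and ergodic series, take $\mu$ to be its law, $Z=1$, and $\Gamma=\{\G\}$. Then $N_n=n$ and $H_{\G,n}/n\to\mJ_\G$, and {\bf A1}--{\bf A4} follow from the assumptions of Theorem~3 in the revised version of Lee and Song (2026). That theorem is the case $k=0$. Even in this setting, the last part of Theorem~\ref{thm:general} improves the error of the normal approximation from $o(1)$ to $O(n^{-1/2})$, and the distance between the two estimators from $o(n^{-1/2})$ to $O(n^{-1})$. By uniformity, $\G$ may be selected from $\Gamma$ by any data-dependent rule.
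\end{remark}

\subsection{Application to GARCH models}

Let $p\ge1$ and $q\ge0$, and consider
\begin{equation}\label{garch}
X_t=h_t^{1/2}\ep_t,\qquad h_t=\omega_0+\sum_{i=1}^p\alpha_{0i}X_{t-i}^2+\sum_{j=1}^q\beta_{0j}h_{t-j},\qquad t\ge1,
\end{equation}
with nonnegative initial values independent of $(\ep_t)_{t\ge1}$. This includes the stationary solution when there is one. Write $\T=(\omega,\vt')'$ with $\vt=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$. The filter $\tsig_t^2(\T)$ follows the same recursion with $\T$ in place of $\T_0$. Its nonnegative initial values may depend on the data, but not on $\T$ or $n$. We impose the following conditions.
\begin{enumerate}
\item[\bf G1.] $\Theta$ is a compact subset of $(0,\infty)\times[0,\infty)^{p+q}$ on which $\sum_j\beta_j<1$.
\item[\bf G2.] At $\T=\T_0$, the polynomials $\mathcal A_\T(z)=\sum_i\alpha_iz^i$ and $\mathcal B_\T(z)=1-\sum_j\beta_jz^j$ are coprime.
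\item[\bf G3.] $\T_0$ is an interior point of $\Theta$.
\item[\bf G4.] The density $f$ is positive, is three times continuously differentiable, and vanishes at infinity. Moreover, $\E|\ep_1|^s<\infty$ for some $s>0$, and $|(z\frac{d}{dz})^k\log f(z)|\le C(1+|\log f(z)|)$ for $k=1,2,3$.
\end{enumerate}
Conditions {\bf G1}--{\bf G3} are the usual ones. Condition {\bf G4} covers the normal density and every Student $t$ density, including the Cauchy.

Let $r=\max(p,q)$, and let $\alpha_0,\beta_0\in\R^r$ be the true coefficient vectors padded with zeros. With $e_1,\dots,e_r$ the standard basis, put
\[
B=\beta_0e_1'+\sum_{i<r}e_ie_{i+1}',\qquad A_t=B+\ep_t^2\alpha_0e_1',\qquad
\lambda=\lim_{n\to\infty}\frac1n\E\log\|A_n\cdots A_1\| .
\]
This is the top Lyapunov exponent of the model. For $p=q=1$ it equals $\E\log(\alpha_{01}\ep_1^2+\beta_{01})$. The next theorem shows that, for fixed $\G$, the BvM theorem holds if and only if $\lambda\le0$.

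\begin{theorem}\label{thm:garch}
Suppose that {\bf G1}--{\bf G4} hold and that $\pi$ is positive and continuous at $\T_0$.
\begin{enumerate}
\item[\rm(i)] If $\lambda\le0$, then {\bf A1}--{\bf A5} hold for every compact $\Gamma\subset(0,\infty)$, so that Theorem~\ref{thm:general} applies.
\item[\rm(ii)] If $\lambda>0$ and $\G>0$, then almost surely $\Pi_{\G,n}$ converges in total variation to a random distribution with the same null sets as the prior. In particular, $\Pi_{\G,n}$ is inconsistent, and its total variation distance from the family of normal distributions stays bounded away from zero.
\end{enumerate}
\end{theorem}

We next describe the sampling distribution and the speed of contraction. Let
\[
\mI_\G=\mu\big(\pa q_0^{(\G)}(\T_0)\,\pa q_0^{(\G)}(\T_0)'\big),\qquad
\hat I_{\G,n}=\sum_{t=1}^n\pa\tilde q_t^{(\G)}(\hat\T_{\G,n})\,\pa\tilde q_t^{(\G)}(\hat\T_{\G,n})' .
\]

\begin{theorem}\label{thm:critical}
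Under the assumptions of Theorem~\ref{thm:garch}, fix $\G>0$ and let $\bar\T_n$ be $\hat\T_{\G,n}$ or $\hat\T_{\G,n}^{EDPE}$. If $\lambda\le0$, then
\begin{equation}\label{student}
\hat I_{\G,n}^{-1/2}H_{\G,n}(\bar\T_n-\T_0)\dto\mathcal N(0,I_d).
\end{equation}
If $\lambda=0$, then $\mu$ can be scaled, independently of $\G$, so that
\begin{equation}\label{mixed}
\Big(\frac{H_{\G,n}}{\sqrt n},\ n^{1/4}(\bar\T_n-\T_0)\Big)\dto
\Big(|\mathcal Z_0|\,\mJ_\G,\ |\mathcal Z_0|^{-1/2}\mJ_\G^{-1}\mI_\G^{1/2}\mathcal Z\Big),
\end{equation}
where $\mathcal Z_0\sim\mathcal N(0,1)$ and $\mathcal Z\sim\mathcal N(0,I_d)$ are independent.
\end{theorem}

At $\lambda=0$ the posterior therefore has width of exact order $n^{-1/4}$, and its rescaled covariance remains random in the limit. By \eqref{student}, the usual sandwich confidence ellipsoid around the posterior mean is valid without knowing whether $\lambda<0$ or $\lambda=0$.

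\begin{remark}
Theorem~\ref{thm:critical} covers the intercept. For first-order models, Francq and Zako\"ian (2013, Section 5.2) conclude that valid inference on $\omega_0$ is impossible when $\lambda\ge0$. Our result shows that this conclusion does not hold at $\lambda=0$. The reason is that $h_t$, although it diverges in probability, returns to a bounded set infinitely often. Their boundary assumption A2 amounts to $\E h_t^{-1}=o(t^{-1/2})$. It cannot hold for model \eqref{garch} under our conditions, since the proof below shows that $n^{-1/2}\sum_{t\le n}h_t^{-1}$ has a positive limit in distribution.
\end{remark}

For a fixed sample, the DPD-based posterior approaches the ordinary posterior as $\G\downarrow0$ (Lee and Song, 2026, Theorem~1). This suggests letting $\G$ depend on $n$ when $\lambda>0$. For a deterministic sequence $\G_n\in(0,1]$, let $\Pi_n^\vt$ be the marginal distribution of $\vt$ under $\Pi_{\G_n,n}$. Let $\hat\vt_n$ and $H_n^\vt$ be the corresponding blocks of $\hat\T_{\G_n,n}$ and $H_{\G_n,n}$, and put
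\[
b_n=\sum_{t=1}^ne^{-\lambda\G_nt/2},\qquad \tilde b_n=\sum_{t=1}^ne^{-\lambda\G_nt}.
\]
Both sums are of order $\min(n,1/\G_n)$.

\begin{theorem}\label{thm:explosive}
Suppose that {\bf G1}--{\bf G3} hold with $\Theta=[\omega_1,\omega_2]\times\Xi$, that $\ep_t\sim\mathcal N(0,1)$, and that $\pi$ is continuous on $\Theta$ and positive at $\T_0$. Let $\lambda>0$.
\begin{enumerate}
\item[\rm(i)] If $\G_n\to0$, there is a positive definite matrix $\Sigma$, not depending on $(\G_n)$, such that almost surely $\hat\vt_n\to\vt_0$, $H_n^\vt/b_n\to\Sigma$, and $\mE_k(\Pi_n^\vt;\hat\vt_n,H_n^\vt)\to0$ for every $k$. If $\bar\vt_n$ is $\hat\vt_n$ or the mean of $\Pi_n^\vt$, then
\[
b_n\tilde b_n^{-1/2}(\bar\vt_n-\vt_0)\dto\mathcal N(0,\Sigma^{-1}).
\]
\item[\rm(ii)] If $\G_n\not\to0$, then almost surely $\Pi_n^\vt$ is neither consistent nor asymptotically normal.
\end{enumerate}
\end{theorem}

In part (i), $\G_n$ may decrease arbitrarily slowly. The ratio of the asymptotic sampling variance to the posterior variance is $\tilde b_n/b_n=(1+e^{-n\lambda\G_n/2})/2+o(1)$, so credible ellipsoids have asymptotic coverage at least their nominal level. Since the regimes can be distinguished from the data, one procedure covers all of them.

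\begin{corollary}\label{cor}
Assume the conditions of Theorem~\ref{thm:explosive}, but let $\lambda$ have any sign. Fix $\G>0$ and a positive sequence $\G_n\to0$. Use the tuning parameter $\G$ if $|X_n|\le\exp(n^{2/3})$, and $\G_n$ otherwise. Then, almost surely, the marginal posterior of $\vt$ concentrates at $\vt_0$, and its total variation distance from a normal distribution centered at the MDPDE tends to zero.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Asymptotic normality of the DPD-based posterior requires recurrence of the volatility, which is weaker than stationarity. For GARCH$(p,q)$ models with a fixed tuning parameter, the posterior contracts at rate $n^{-1/2}$ if $\lambda<0$, contracts at rate $n^{-1/4}$ if $\lambda=0$, and does not contract if $\lambda>0$. In the Gaussian explosive case, a vanishing tuning parameter restores contraction for the ARCH and GARCH coefficients.

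The GARCH results assume a correctly specified innovation density and an interior true parameter, and they are pointwise in that parameter. We have not treated $\G_n\to0$ at $\lambda=0$, or sequences of models with $\lambda\to0$.

\section{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line. Constants in almost sure $O(\cdot)$ bounds may be random. We begin with a deterministic form of the classical Laplace argument (cf.\ Heyde and Johnstone, 1979; Miller, 2021).

\begin{lemma}\label{lem:laplace}
Let $F_n$ be measurable real functions on $\Theta$, with maximizers $\hat\T_n$, that are twice continuously differentiable on a fixed ball around $\T_0$. Let $\pi_n\ge0$ be equicontinuous at $\T_0$, with $\inf_n\pi_n(\T_0)>0$ and $\sup_n\int\pi_n<\infty$, and let $\Pi_n(d\T)\propto e^{F_n}\pi_n\,d\T$. Suppose that $N_n\to\infty$, that the symmetric matrices $J_n$ have eigenvalues in a compact subset of $(0,\infty)$, and that
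\begin{gather}
\limsup_n\frac1{N_n}\sup_{\|\T-\T_0\|\ge\delta}\{F_n(\T)-F_n(\T_0)\}<0\quad\text{for all }\delta>0,\label{sep}\\
\lim_{\delta\downarrow0}\limsup_n\sup_{\|\T-\T_0\|\le\delta}\big\|N_n^{-1}\pa^2F_n(\T)+J_n\big\|=0.\label{hess}
\end{gather}
Then $\hat\T_n\to\T_0$, $H_n:=-\pa^2F_n(\hat\T_n)=N_n(J_n+o(1))$, and $\mE_k(\Pi_n;\hat\T_n,H_n)\to0$ for every $k$. If, on a fixed ball around $\T_0$, $\sup\|\pa^3F_n\|=O(N_n)$ and the $\pi_n$ have a common Lipschitz constant, then $\mE_k(\Pi_n;\hat\T_n,H_n)=O(N_n^{-1/2})$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{sep} and \eqref{hess}, and $\pa F_n(\hat\T_n)=0$ for large $n$. Put $\T_n(z)=\hat\T_n+H_n^{-1/2}z$ and
\[
u_n(z)=\exp\{F_n(\T_n(z))-F_n(\hat\T_n)\}\,\pi_n(\T_n(z))/\pi_n(\hat\T_n),
\]
with $u_n(z)=0$ if $\T_n(z)\notin\Theta$. By Taylor's formula, $u_n(z)\to e^{-\|z\|^2/2}$ for each $z$. Choose $\delta$ so that, for large $n$, $-\pa^2F_n\ge H_n/2$ and $\pi_n\le2\pi_n(\hat\T_n)$ on $\{\|\T-\T_0\|\le\delta\}$. On $\mathcal R_n=\{z:\|\T_n(z)-\T_0\|\le\delta\}$ we then have $u_n(z)\le2e^{-\|z\|^2/4}$. By \eqref{sep} and a Gaussian tail bound,
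\[
\int_{\mathcal R_n^c}(1+\|z\|)^k\big\{u_n(z)+e^{-\|z\|^2/2}\big\}\,dz\le CN_n^{(d+k)/2}e^{-cN_n}.
\]
Dominated convergence gives $\int(1+\|z\|)^k|u_n-e^{-\|z\|^2/2}|\,dz\to0$. Under the additional assumptions, with $\delta$ small, the inequality $|e^x-e^y|\le|x-y|e^{\max(x,y)}$ gives
\[
|u_n(z)-e^{-\|z\|^2/2}|\le CN_n^{-1/2}(\|z\|+\|z\|^3)e^{-\|z\|^2/4}\quad\text{on }\mathcal R_n,
\]
so the same integral is $O(N_n^{-1/2})$. Dividing $u_n$ by its integral proves both assertions.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:general}}\\
We first work on $\Omega$ and use the covering argument of Wald (1949). Fix $(\G_1,\T_1)$ with $\T_1\ne\T_0$, and let $F_\eta$ be the supremum of $q_0^{(\G)}(\T)-q_0^{(\G)}(\T_0)$ over the $\eta$-neighborhood of $(\G_1,\T_1)$ in $\Gamma\times\Theta$. By {\bf A2}, {\bf A4}, and monotone convergence, $\mu(F_\eta)<0$ for small $\eta$. Finitely many such neighborhoods cover $\Gamma\times\{\|\T-\T_0\|\ge\delta\}$. Hence \eqref{hopf} and {\bf A3} give, $\mu$-a.e.\ and for all $\delta>0$,
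\begin{equation}\label{sep2}
\limsup_n\frac1{N_n}\sup_{\G\in\Gamma}\ \sup_{\|\T-\T_0\|\ge\delta}\big\{\tQ_n^{(\G)}(\T)-\tQ_n^{(\G)}(\T_0)\big\}<0 .
\end{equation}
The same covering argument, applied to each entry of $\pm\pa^2q_0^{(\G)}$, gives
\begin{equation}\label{hess2}
\sup_{\Gamma\times U}\big\|N_n^{-1}\pa^2\tQ_n^{(\G)}(\T)-\mu\big(\pa^2q_0^{(\G)}(\T)\big)\big\|\longrightarrow0\qquad\mu\text{-a.e.}
\end{equation}
The limit is continuous on $\Gamma\times U$ by dominated convergence.

For a fixed $\G_1\in\Gamma$, it follows that $N_n$ is asymptotically equivalent to $\|\pa^2\tQ_n^{(\G_1)}(\T_0)\|/\|\mJ_{\G_1}\|$, which is a function of $(X_t)_{t\ge1}$. With this substitution, \eqref{sep2}, \eqref{hess2}, the divergence of $N_n$, and the bound in {\bf A5} are Borel properties of $(X_t)_{t\ge1}$. By {\bf A1}, they carry over to the observed series on an event of probability one.

On this event, Lemma~\ref{lem:laplace} applies to $F_n=\tQ_n^{(\G_n)}$, $\pi_n=\pi$, and $J_n=\mJ_{\G_n}$, for every sequence $(\G_n)$ in $\Gamma$. Its conclusions are therefore uniform over $\Gamma$. Finally, $\|H_{\G,n}^{1/2}(\hat\T_{\G,n}^{EDPE}-\hat\T_{\G,n})\|\le\mE_1(\Pi_{\G,n};\hat\T_{\G,n},H_{\G,n})$.
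\hfill$\Box$\medskip

From now on, {\bf G1}--{\bf G4} are in force. We condition on the initial values in \eqref{garch} and treat them as constants. Since $f$ is bounded, $\E|\ep_1|^{-1/2}<\infty$. Define $Y_t\in\R^r$ by
\[
Y_{t,i}=\omega_01_{\{i=1\}}+\sum_{k=i}^r\big(\alpha_{0k}X_{t+i-k}^2+\beta_{0k}h_{t+i-k}\big).
\]
Then $Y_{t,1}=h_{t+1}$ and
\begin{equation}\label{state}
Y_t=A_tY_{t-1}+\omega_0e_1=BY_{t-1}+\alpha_0X_t^2+\omega_0e_1 .
\end{equation}
By {\bf G3}, there is $K\ge1$ with $\alpha_{0,i+1}\le K\alpha_{0i}$ and $\beta_{0,i+1}\le K\beta_{0i}$ for $i<r$. The cone
\[
\mC=\{y\in[0,\infty)^r:\ y_1>0,\ y_{i+1}\le Ky_i\text{ for }i<r\}
\]
contains $Y_0$ and is almost surely mapped into itself by $A_t$. Thus $(Y_t)$ is a Markov chain on $\mS=\{y\in\mC:y_1\ge\omega_0\}$. We denote its kernel by $P$. For $y\in\mC$,
\begin{equation}\label{cone}
\|y\|\le Cy_1,\qquad \alpha_{01}\ep_t^2y_1\le(A_ty)_1\le C(1+\ep_t^2)y_1 .
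\end{equation}
With $\kappa_t=\omega_0/(\alpha_{01}X_t^2)$, it follows that, coordinatewise,
\begin{equation}\label{sandwich}
A_tY_{t-1}\le Y_t\le(1+\kappa_t)A_tY_{t-1}.
\end{equation}
The next lemma is a version of Furstenberg's formula for the Lyapunov exponent.

\begin{lemma}\label{lem:V}
There is a continuous function $V$ on $\mC$, nondecreasing in each coordinate and strictly increasing in the first, such that $V\ge1$ on $\mS$ and, for $y\in\mC$ and $x>0$,
\[
V(xy)=V(y)+\log x,\qquad|V(y)-\log y_1|\le C,\qquad\E V(A_1y)=V(y)+\lambda .
\]
\end{lemma}

\begin{proof}
Let $\mathbf a=\ep_1^2\alpha_0+\beta_0$. Its smallest entry satisfies $a_{\min}\ge c\min(1,\ep_1^2)$. For $v$ in the unit simplex, $A_1'v=(\mathbf a'v,v_1,\dots,v_{r-1})'$. The random map $v\mapsto A_1'v/|A_1'v|_1$, where $|\cdot|_1$ is the sum of the entries, defines a Feller chain on a compact set. It therefore has an invariant probability $\varrho$. The first coordinate of the image is at least $a_{\min}/(1+a_{\min})$, so $\int\log v_1\,\varrho(dv)>-\infty$.

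Let $V(y)=C_0+\int\log(v'y)\,\varrho(dv)$ with $C_0$ large. Since $v_1y_1\le v'y\le Cy_1$, all the claims except the last follow. By invariance of $\varrho$, $\E V(A_1y)=V(y)+\lambda'$ with $\lambda'=\int\E\log|A_1'v|_1\,\varrho(dv)$. Iterating from $y=(1,\dots,1)'$ gives $\E\log\|A_n\cdots A_1\|=n\lambda'+O(1)$, so $\lambda'=\lambda$.
\end{proof}

Put $\xi_t=V(A_tY_{t-1})-V(Y_{t-1})-\lambda$ and $\ell_t=V(Y_t)-V(A_tY_{t-1})$. Then
\begin{equation}\label{decomp}
V(Y_n)=V(Y_0)+n\lambda+S_n+L_n,\qquad S_n=\sum_{t=1}^n\xi_t,\quad L_n=\sum_{t=1}^n\ell_t .
\end{equation}
The $\xi_t$ are martingale differences. By \eqref{cone} and \eqref{sandwich},
\begin{equation}\label{xi}
|\xi_t-\log\ep_t^2|\le C,\qquad 0<\ell_t\le\log(1+\kappa_t)\le C|\ep_t|^{-1/2}h_t^{-1/4}.
\end{equation}
In particular, $S_n=o(n^{2/3})$ almost surely by the martingale strong law. Since $\E|\ep_1|^s<\infty$ for all small $|s|$, a second-order expansion also gives
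\begin{equation}\label{mgf}
\E(e^{s\xi_t}\mid\mF_{t-1})\le e^{Cs^2}\qquad\text{for all small }|s|.
\end{equation}

\begin{lemma}\label{lem:rec}
If $\lambda\le0$, then $(Y_t)$ is Harris recurrent, and its invariant measure $\nu$ satisfies $\nu(y_1^{-s})<\infty$ for all $s>0$. If $\lambda<0$, then also $\nu(y_1^s)<\infty$ for some $s>0$.
\end{lemma}

\begin{proof}
We first show that each compact set $\mS_R=\{y\in\mS:y_1\le R\}$ is small, that is, the measures $P^r(y,\cdot)$, $y\in\mS_R$, have a common nonzero lower bound. The matrix $\mathsf M=(\alpha_0,B\alpha_0,\dots,B^{r-1}\alpha_0)$ is invertible. Otherwise, some complex $w\ne0$ and $z$ would satisfy $w'B=zw'$ and $w'\alpha_0=0$. Then $w_i=z^{r-i}w_r$, and $z$ would be a common root of $z^r-\sum_j\beta_{0j}z^{r-j}$ and $\sum_i\alpha_{0i}z^{r-i}$. This is excluded by {\bf G2} if $z\ne0$, and by $\alpha_{0r}+\beta_{0r}>0$ if $z=0$.

By \eqref{state}, given $Y_0=y$, the vector $\mathsf M^{-1}Y_r$ equals $(X_r^2,\dots,X_1^2)'$ plus a deterministic shift that is bounded on $\mS_R$. The density of $(X_r^2,\dots,X_1^2)$ is positive on $(0,\infty)^r$ and is jointly continuous in its argument and $y$. Hence the density of $\mathsf M^{-1}Y_r$ is bounded below on a cube $[M,M+1]^r$ with $M$ large, uniformly in $y\in\mS_R$. So $\mS_R$ is small.

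Next we use a drift argument of the type introduced by Lamperti (1960). For $v\ge1$ and $v+x\ge0$,
\[
\sqrt v+\frac{x}{2\sqrt v}-\sqrt{v+x}=\frac{x^2}{2\sqrt v\,(\sqrt v+\sqrt{v+x})^2}\ge\frac{\min(x^2,1)}{16v^{3/2}} .
\]
Take $v=V(y)$ and $x=\lambda+\xi_1+\ell_1$. By \eqref{xi}, $\E_yx\le Cy_1^{-1/4}$. Since $f$ is positive, the probability that $x\ge1$ is bounded below uniformly in $y$. For large $R$ we obtain
\begin{equation}\label{drift}
P\sqrt V\le\sqrt V-cV^{-3/2}+C1_{\mS_R}.
\end{equation}
Let $\tau_R=\inf\{t\ge1:Y_t\in\mS_R\}$. Summing \eqref{drift} gives
\[
\E_y\sum_{0\le t<\tau_R}V(Y_t)^{-3/2}\le C\sqrt{V(y)} .
\]
Also, $V(Y_{t\wedge\tau_R})^{1/2}$, $t\ge1$, is a nonnegative supermartingale and has a finite limit. On $\{\tau_R=\infty\}$ the sum above would thus diverge, so $\tau_R<\infty$ almost surely from every $y$.

A chain that reaches a small set almost surely from every state is irreducible and Harris recurrent. It has a $\sigma$-finite invariant measure $\nu$, finite on small sets, and for $g\ge0$,
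\[
\nu(g)=\int_{\mS_R}\E_y\sum_{0\le t<\tau_R}g(Y_t)\,\nu(dy)
\]
(Meyn and Tweedie, 2009, Propositions 9.1.7 and 10.1.2 and Theorem 10.4.9). Hence $\nu(V^{-3/2})<\infty$, which proves the first claim.

For small $s>0$ and $z\in\mC$, we have $e^{sV(z+\omega_0e_1)}\le e^{sV(z)}(1+\omega_0/z_1)^s\le e^{sV(z)}+C$. By \eqref{mgf}, $Pe^{sV}\le e^{s\lambda+Cs^2}e^{sV}+C$. If $\lambda<0$, this gives $Pe^{sV}\le(1-c)e^{sV}+C1_{\mS_R}$ for small $s$ and large $R$. The same summation then yields $\nu(e^{sV})<\infty$.
\end{proof}

Define $c_0(\T)=\omega/\mathcal B_\T(1)$ and $\sum_{j\ge1}c_j(\vt)z^j=\mathcal A_\T(z)/\mathcal B_\T(z)$. By {\bf G1}, there is $\rho_0<1$ such that $\|B^j\|$, $c_j$, and the first three derivatives of $c_j$ are $O(\rho_0^j)$ uniformly on $\Theta$. We fix $\rho\in(\rho_0,1)$.

\begin{lemma}\label{lem:mu}
If $\lambda\le0$, then {\bf A1} holds with a space $(\Omega,\mu)$ carrying a two-sided solution $(Y_t,\ep_t)_{t\in\mathbb Z}$ of \eqref{state}. Each $Y_t$ has distribution $\nu$, and each $\ep_t$ has density $f$ given the past. Moreover, for functions $F$ and $Z$ of $(Y_{-1},\ep_0)$, the limits in \eqref{hopf} hold almost surely for the chain started at any point of $\mS$.
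\end{lemma}

\begin{proof}
Give $(Y_0,\ep_1,\ep_2,\dots)$ the product of $\nu$ and the law of the innovations. The shift to $(Y_1,\ep_2,\dots)$ preserves this measure. It is conservative, because almost every orbit visits the finite-measure set $\{Y_0\in\mS_R\}$ infinitely often.

The probability of a shift-invariant event, as a function of $Y_0$, is bounded and harmonic. Bounded harmonic functions of a Harris chain are constant (Meyn and Tweedie, 2009, Theorem 17.1.5), and by martingale convergence the constant is $0$ or $1$. This proves ergodicity. It also proves the last assertion, since the event in \eqref{hopf} is shift-invariant. Let $(\Omega,\mu,T)$ be the two-sided natural extension of this system, which is again conservative and ergodic (Aaronson, 1997, Section 3.1). On $\Omega$, set $h_t=Y_{t-1,1}$ and $X_t=h_t^{1/2}\ep_t$.

It remains to show that the laws of $(X_t)_{t\ge1}$ under two starting points $y,y'\in\mS$ have the same null sets. Along a given path, the two conditional variances are at least $\omega_0$, and by \eqref{state} they differ by at most $C\rho^t\|y-y'\|$. A bounded density with a finite fractional moment satisfies $\int f|\log f|<\infty$, so {\bf G4} gives $\int|f+zf'|\,dz<\infty$. Hence the scale family generated by $f$ is $L^1$-Lipschitz in the logarithm of the scale. Given $X_1,\dots,X_k$, the two laws of the remaining observations are therefore within $C\rho^k\|y-y'\|$ in total variation. The two laws of $(X_1,\dots,X_k)$ are equivalent. Thus a null set under $y'$ has probability at most $C\rho^k\|y-y'\|$ under $y$, for every $k$.
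\end{proof}

We record some properties of $m_\G$. Suppressing $\G$ in $g_k$, write
\[
(v\pa_v)^km_\G(x,v)=v^{-\G/2}g_k(x/\sqrt v),\qquad g_0(z)=m_\G(z,1),\quad g_{k+1}=-\tfrac12(\G g_k+zg_k').
\]
By {\bf G4}, $g_0,\dots,g_3$ are bounded and $g_0(z)<0$ for large $|z|$, both uniformly in $\G\in\Gamma$. In particular, $m_\G(x,v)>0$ forces $v\ge cx^2$. Let $a=\min(1/4,\min\Gamma/2)$. For $v\ge\min_\Theta\omega$ and $\G\in\Gamma$, we get
\begin{equation}\label{mbound}
|(v\pa_v)^km_\G(x,v)|\le Cv^{-a}\quad(0\le k\le3),\qquad m_\G(x,v)\le C|x|^{-2a}.
\end{equation}
The DPD between two distinct densities is positive (Basu et al., 1998). Hence $v\mapsto\E m_\G(h^{1/2}\ep_1,v)$ has a unique maximum at $v=h$, and $\E g_1(\ep_1)=0$. With $s_f(z)=-\{1+zf'(z)/f(z)\}/2$, the function $g_1-f^\G s_f$ is constant and $\int s_ff=0$. Integration by parts gives
\begin{equation}\label{g2}
\E g_2(\ep_1)=-\int g_1s_ff=-\int f^{1+\G}s_f^2<0 .
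\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:garch}}\\
(i) Lemma~\ref{lem:mu} gives {\bf A1}. We work on $\Omega$ and take $U$ inside the interior of $\Theta$.

\emph{Step 1: a weighted moment bound.} Let $G_t=\sum_{j\ge0}\rho^jh_{t-j}$. We claim that
\begin{equation}\label{key}
\mu(h_0^{-a}G_0^s)<\infty\qquad\text{for all small }s>0 .
\end{equation}
For $\lambda<0$ this follows from Lemma~\ref{lem:rec} and $G_0^s\le\sum_j\rho^{js}h_{-j}^s$. Let $\lambda=0$. Since $\ell_t>0$, \eqref{decomp} gives $h_0\ge c\,h_{-j}\exp(\sum_{t=-j}^{-1}\xi_t)$. For small $s\le a/2$, \eqref{mgf} yields
\[
\mu(h_0^{-a}h_{-j}^s)\le C\mu(h_0^{-2s}h_{-j}^s)\le Ce^{C_1s^2j}\,\nu(y_1^{-s}),
\]
where $C_1$ does not depend on $s$. The series $\sum_j\rho^{js}e^{C_1s^2j}$ converges for small $s$, which proves \eqref{key}.

In particular, $G_t<\infty$ a.e. Since $X_{t-j}^2\le h_{t-j+1}/\alpha_{01}\le C\rho^{-j}G_t$, the series
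\[
\sigma_t^2(\T)=c_0(\T)+\sum_{j\ge1}c_j(\vt)X_{t-j}^2
\]
converges uniformly on $\Theta$ together with its first three derivatives. Iterating the second form of \eqref{state} backwards, and using $B^kY_{t-k}\to0$, shows that $\sigma_t^2(\T_0)=h_t$. We set $q_t^{(\G)}(\T)=m_\G(X_t,\sigma_t^2(\T))$.

\emph{Step 2: assumption {\bf A2}.} By \eqref{mbound}, $q_0^{(\G)}(\T)\le C|\ep_0|^{-2a}h_0^{-a}$ and $|q_0^{(\G)}(\T_0)|\le Ch_0^{-a}$. Both bounds are integrable by Lemma~\ref{lem:rec}. For the derivatives, put
\[
\Psi_t(\T)=1+\sum_{k=1}^3\frac{\|\pa^k\sigma_t^2(\T)\|}{\sigma_t^2(\T)},\qquad
\Phi_t=\sup_U\{\sigma_t^2(\T)\}^{-a}\Psi_t^3(\T).
\]
On $\Gamma\times U$, both $\|\pa^kq_t^{(\G)}\|$ for $1\le k\le3$ and $\|\pa q_t^{(\G)}\|^2$ are at most $C\Phi_t$.

For $j\ge1$, $c_j$ is a polynomial of degree at most $j$ with nonnegative coefficients, so $\|\pa^kc_j\|\le Cj^kc_j$ on $U$. As in Francq and Zako\"ian (2004), we use $\min(1,x)\le x^s$ for $s\in(0,1)$. This gives $c_jX_{t-j}^2/\sigma_t^2\le C(\rho_0/\rho)^{js}G_t^s$, and hence $\sup_U\Psi_t\le C_sG_t^s$. Moreover, $\sigma_1^2(\T)\ge c\,\ep_0^2h_0$ on $U$, and $G_1\le C(1+\ep_0^2)G_0$ by \eqref{cone}. For small $s$, \eqref{key} now gives
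\[
\mu(\Phi_1)\le C\,\E\big\{|\ep_0|^{-2a}(1+\ep_0^2)^{3s}\big\}\,\mu(h_0^{-a}G_0^{3s})<\infty .
\]

\emph{Step 3: assumptions {\bf A3} and {\bf A5}.} For $t>p$, the difference $\tsig_t^2-\sigma_t^2$ solves the homogeneous recursion with coefficients $\beta_j$. So it and its first three derivatives are $O(\rho^t)$ a.e., uniformly on $\Theta$. Define $\tilde\Psi_t$ and $\tilde\Phi_t$ from $\tsig_t^2$ as above. Since $\tsig_t^2$ is a polynomial in $\T$ of degree at most $t$ with nonnegative coefficients, $\sup_U\tilde\Psi_t\le Ct^3$. Together with \eqref{mbound} and the mean value theorem, this gives, for some $C$,
\begin{equation}\label{forget}
\sup_{\Gamma\times\Theta}|\tilde q_t^{(\G)}-q_t^{(\G)}|+\sum_{k=1}^2\sup_{\Gamma\times U}\|\pa^k\tilde q_t^{(\G)}-\pa^kq_t^{(\G)}\|+|\tilde\Phi_t-\Phi_t|=O(t^C\rho^t)\quad\text{a.e.}
\end{equation}
This proves {\bf A3}. Assumption {\bf A5} follows from $\|\pa^3\tilde q_t^{(\G)}\|\le C\tilde\Phi_t$ and \eqref{hopf}.

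\emph{Step 4: assumption {\bf A4}.} Integrating first over $\ep_0$ shows that $\mu(q_0^{(\G)}(\T))\le\mu(q_0^{(\G)}(\T_0))$, with equality only if $\sigma_0^2(\T)=h_0$ a.e. A relation $x_0+\sum_{j\ge1}x_jX_{-j}^2=0$ a.e.\ forces all $x_j$ to vanish, because $X_{-j}^2$ has a density given its past. Equality therefore implies $c_0(\T)=c_0(\T_0)$ and $\mathcal A_\T\mathcal B_{\T_0}=\mathcal A_{\T_0}\mathcal B_\T$. By {\bf G2}, $\mathcal B_{\T_0}$ divides $\mathcal B_\T$. It has degree $q$ and the same constant term, so $\T=\T_0$.

With $D_0=\pa\log\sigma_0^2(\T_0)$, integration over $\ep_0$ also gives
\[
\mJ_\G=-\E g_2(\ep_1)\,\mu(h_0^{-\G/2}D_0D_0'),\qquad\mI_\G=\E g_1^2(\ep_1)\,\mu(h_0^{-\G}D_0D_0').
\]
Both scalar factors are positive by \eqref{g2}. Suppose that $w'D_0=0$ a.e., and let a dot denote the derivative at $\T_0$ in the direction $w$. Then all $\dot c_j$ vanish, so $\dot{\mathcal A}\mathcal B_{\T_0}=\mathcal A_{\T_0}\dot{\mathcal B}$. Hence $\mathcal B_{\T_0}$ divides $\dot{\mathcal B}$, which has degree at most $q$ and vanishes at zero. Thus $\dot{\mathcal B}=\dot{\mathcal A}=0$, and $\dot c_0=0$ then gives $w=0$. So $\mJ_\G$ and $\mI_\G$ are positive definite.

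\medskip
(ii) By \eqref{decomp}, $\liminf t^{-1}\log h_t\ge\lambda$. Since $t^{-1}\log|\ep_t|\to0$, we get $\sum_t\kappa_t<\infty$, so $L_n$ is bounded and
\begin{equation}\label{growth}
t^{-1}\log h_t\to\lambda,\qquad t^{-1}\log X_t^2\to\lambda\qquad\text{a.s.}
\end{equation}
For later use we allow any sequence $\G_n\to\G>0$. If some $\alpha_i>0$, then $\tsig_t^2(\T)\ge\alpha_iX_{t-i}^2$. By \eqref{mbound}, $\tQ_n^{(\G_n)}(\T)$ then converges to the finite limit $Q_\infty(\T)=\sum_{t\ge1}\tilde q_t^{(\G)}(\T)$. This covers Lebesgue-almost every $\T$. In addition,
\[
\sup_{n,\T}\tQ_n^{(\G_n)}(\T)\le C\sum_{t\ge1}|X_t|^{-2a}<\infty .
\]
By dominated convergence, $\Pi_{\G_n,n}$ converges in total variation to the law with density proportional to $e^{Q_\infty}\pi$. This law has a density and compact support. A limit of normal laws is a possibly degenerate normal law, so it cannot have both properties. The last assertion follows.
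\hfill$\Box$\medskip

The next lemma is a discrete form of Skorokhod's reflection identity. For the behavior of the logarithmic volatility in nonstationary GARCH$(1,1)$ models, see also Li et al.\ (2014).

\begin{lemma}\label{lem:reflect}
If $\lambda\le0$, then $L_n=\max_{0\le t\le n}(-t\lambda-S_t)+O(\log n)$ almost surely.
\end{lemma}

\begin{proof}
For $t\le n$, \eqref{decomp} gives $L_n\ge L_t\ge-t\lambda-S_t-V(Y_0)$. For the reverse bound, the Borel--Cantelli lemma gives $\min_{t\le n}|\ep_t|\ge n^{-2}$ for large $n$. Thus $\ell_t\le\log(1+Cn^4/h_t)$ for $t\le n$. Let $k$ be the last time in $\{0,\dots,n\}$ with $Y_{k,1}\le n^5$. By \eqref{decomp}, $L_k\le-k\lambda-S_k+C\log n$. If $k<n$, then $\ell_{k+1}\le C\log n$, and $\ell_t\le C/n$ for $k+2\le t\le n$.
\end{proof}

We also need the contraction of directions. The Hilbert distance between positive vectors is $\log\max_{i,j}\{y_iz_j/(y_jz_i)\}$. By Birkhoff (1957), a nonnegative matrix that preserves positivity does not increase this distance. A strictly positive matrix has an image of finite diameter and contracts the distance by a factor less than one. Extend $(\ep_t)$ to a two-sided i.i.d.\ sequence. Any product of $r$ consecutive $A_t$ is almost surely strictly positive, and disjoint blocks are i.i.d. Hence
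\begin{equation}\label{birkhoff}
\operatorname{diam}(A_t\cdots A_{k+1}\mC)\longrightarrow0\quad\text{a.s.,\quad as }t\to\infty\text{ or }k\to-\infty .
\end{equation}
Letting $k\to-\infty$ defines a stationary ergodic sequence of positive vectors $u_t\in\mC$ with $u_{t,1}=1$. The vector $u_t$ is a function of $(\ep_s)_{s\le t}$ and is proportional to $A_tu_{t-1}$.\medskip

\noindent{\bf Proof of Theorem \ref{thm:critical}}\\
\emph{Step 1: reduction to a martingale.} Take $Z=h_0^{-1}/\mu(h_0^{-1})$, so that $N_n=\sum_{t\le n}h_t^{-1}/\mu(h_0^{-1})$. We use the same formula for the observed series. Let $\bar\sigma_t^2(\T)$ be the filter with the true initial values, so that $\bar\sigma_t^2(\T_0)=h_t$ for that series. Put
\[
\bar D_t=\pa\log\bar\sigma_t^2(\T_0),\qquad\psi_t=h_t^{-\G/2}g_1(\ep_t)\bar D_t .
\]
The $\psi_t$ are martingale differences. The estimates in Step 3 of the previous proof hold for any initial values. Combining them with \eqref{hopf}, the covering argument used for \eqref{hess2}, and {\bf A1}, we obtain almost surely $N_n\to\infty$ and
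\begin{gather}
\frac{H_{\G,n}}{N_n}\to\mJ_\G,\qquad\frac{\hat I_{\G,n}}{N_n}\to\mI_\G,\qquad
\frac1{N_n}\sum_{t=1}^n\E(\psi_t\psi_t'\mid\mF_{t-1})\to\mI_\G,\label{ratios}\\
\sum_{t=1}^nh_t^{-\G/2}\|\bar D_t\|=O(N_n),\qquad\pa\tQ_n^{(\G)}(\T_0)=\sum_{t=1}^n\psi_t+O(1).\label{score}
\end{gather}
Taylor's formula and Theorem~\ref{thm:general} give
\begin{equation}\label{linear}
\bar\T_n-\T_0=N_n^{-1}\big(\mJ_\G^{-1}+o(1)\big)\sum_{t=1}^n\psi_t+o(N_n^{-1/2})\qquad\text{a.s.}
\end{equation}
Fix $w\ne0$, and let $\zeta_t=w'\psi_t$, $v_t=\E(\zeta_t^2\mid\mF_{t-1})$, and $\Upsilon_n=\sum_{t\le n}v_t$. Then $\Upsilon_n/N_n\to w'\mI_\G w>0$. Since $N_n$ has bounded increments and $g_1$ is bounded,
\begin{equation}\label{lind}
\max_{t\le n}v_t=o(\Upsilon_n)\quad\text{a.s.},\qquad|\zeta_t|\le Cv_t^{1/2}.
\end{equation}

We use the martingale central limit theorem and its functional form (Helland, 1982). Under the conditional Lindeberg condition, a martingale difference array summed up to a stopping time is asymptotically $\mathcal N(0,x)$ if the sum of its conditional variances tends to the constant $x$ in probability. If this holds for an increasing family of stopping times indexed by $x\ge0$, the resulting process converges to Brownian motion.

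If $\lambda<0$, then $\mu$ is finite, and $N_n/n$ has a positive constant limit by Lemma~\ref{lem:mu}. Then \eqref{student} follows from \eqref{ratios}, \eqref{linear}, and \eqref{lind}. In the rest of the proof, $\lambda=0$.

\emph{Step 2: the effective sample size.} By \eqref{xi} and Lemma~\ref{lem:rec}, $0<\mu(\ell_0)<\infty$, and Lemma~\ref{lem:mu} gives $L_n/N_n\to\mu(\ell_0)$ almost surely. Lemma~\ref{lem:reflect} and Doob's inequality show that $N_n=O_P(\sqrt n)$. Thus, for every $R$, the fraction of times $t\le n$ with $h_t\le R$ tends to zero in probability.

Let $\chi(y)=\operatorname{Var}V(A_1y)$, so that $\E(\xi_t^2\mid\mF_{t-1})=\chi(Y_{t-1})$. This function is continuous and depends only on $y/y_1$, which ranges over a compact set. By \eqref{xi} and the positivity of $f$, it is bounded away from zero. Put $\tau^2=\E\chi(u_0)>0$.

By \eqref{birkhoff} and the stationarity of $(u_t)$, $\E\chi(A_k\cdots A_1y)\to\tau^2$ as $k\to\infty$, uniformly in $y$. For fixed $k$, \eqref{cone} and \eqref{sandwich} give $P^k\chi(y)-\E\chi(A_k\cdots A_1y)\to0$ as $y_1\to\infty$, uniformly in the direction of $y$. Finally, the variables $\chi(Y_{t+k})-P^k\chi(Y_t)$ are bounded, centered, and uncorrelated at lags of at least $k$. Letting $n$, $R$, and $k$ tend to infinity in this order, we obtain $n^{-1}\sum_{t\le n}\chi(Y_{t-1})\to\tau^2$ in probability.

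The Lindeberg condition follows from \eqref{xi}. Hence $W_n(x)=S_{\lfloor nx\rfloor}/(\tau\sqrt n)$ converges to a standard Brownian motion $W$. Scale $\mu$ so that $\mu(\ell_0)=\tau$. By Lemma~\ref{lem:reflect},
\begin{equation}\label{clock}
N_n/\sqrt n=\sup_{0\le x\le1}\{-W_n(x)\}+o_P(1).
\end{equation}

\emph{Step 3: joint convergence.} We follow the idea of the asymptotic Knight theorem (Revuz and Yor, 1999, Chapter XIII). Let
\[
\widetilde W_n(x)=n^{-1/4}\sum_{t\ge1}\zeta_t1_{\{\Upsilon_t\le x\sqrt n\}} .
\]
The indicators are predictable. By \eqref{lind}, the conditional variances sum to $x+o(1)$ and the Lindeberg condition holds. So $\widetilde W_n$ converges to a standard Brownian motion. For step functions $\varphi_1,\varphi_2$ with bounded support, consider
\[
\sum_{t\ge1}\Big\{n^{-1/4}\varphi_1(\Upsilon_t/\sqrt n)\,\zeta_t+(\tau^2n)^{-1/2}\varphi_2(t/n)\,\xi_t\Big\}.
\]
If $\varphi_2$ vanishes beyond an integer $M$, then by \eqref{score} the cross terms in the total conditional variance are bounded by
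\[
Cn^{-3/4}\sum_{t\le Mn}v_t^{1/2}=O(n^{-3/4}N_{Mn})=O_P(n^{-1/4}).
\]
The sum is therefore asymptotically $\mathcal N(0,\int\varphi_1^2+\int\varphi_2^2)$. Consequently, $(\widetilde W_n,W_n)$ converges to a pair $(\widetilde W,W)$ of independent Brownian motions.

Now $n^{-1/4}\sum_{t\le n}\zeta_t=\widetilde W_n(\Upsilon_n/\sqrt n)$, and $\sup_{[0,1]}(-W)$ has the law of $|\mathcal Z_0|$. Since $w$ is arbitrary, \eqref{clock} and the continuous mapping theorem give
\[
\Big(\frac{N_n}{\sqrt n},\ n^{-1/4}\sum_{t=1}^n\psi_t\Big)\dto\Big(|\mathcal Z_0|,\ |\mathcal Z_0|^{1/2}\mI_\G^{1/2}\mathcal Z\Big).
\]
Together with \eqref{ratios} and \eqref{linear}, this proves \eqref{student} and \eqref{mixed}.
\hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{thm:explosive}}\\
For (ii), take a subsequence along which $\G_n\to\G>0$. The proof of Theorem~\ref{thm:garch}(ii) shows that, along it, $\Pi_n^\vt$ converges in total variation to a compactly supported law with a density. This proves (ii).

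For (i), we compare $R_t(\T)=\tsig_t^2(\T)/h_t$ with a stationary process, as Jensen and Rahbek (2004), Chan and Ng (2009), and Francq and Zako\"ian (2012) did for the quasi-likelihood. We may assume $\G_n\le1/2$, and we write $\tQ_n=\tQ_n^{(\G_n)}$.

\emph{Step 1: a stationary approximation.} Let $Y_t^*$, $t\in\mathbb Z$, be the multiples of $u_t$ determined by $Y_0^*=u_0$ and $Y_t^*=A_tY_{t-1}^*$, and put $h_t^*=Y_{t-1,1}^*$. For fixed $k$, consider the coordinatewise ratios of $A_t\cdots A_{k+1}Y_k$ to $Y_t^*$. Their minimum is nondecreasing in $t$ and their maximum is nonincreasing. By \eqref{birkhoff}, they have a common limit in $(0,\infty)$. Using \eqref{sandwich} and $\sum_t\kappa_t<\infty$, and letting $k\to\infty$, we see that $h_t/h_t^*$ converges almost surely to a limit in $(0,\infty)$.

The decomposition \eqref{decomp} holds for $Y^*$ with $\ell_t=0$. By \eqref{mgf}, $\E(h_{t-j}^*/h_t^*)^s\le Ce^{(Cs^2-s\lambda)j}\le C$ for a small $s\in(0,1)$. Let $x_{tj}=\ep_{t-j}^2h_{t-j}^*/h_t^*$. Since $x_{tj}\le Ch_{t-j+1}^*/h_t^*$, we have $\E x_{tj}^s\le C$. Hence
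\[
R_t^*(\vt)=\sum_{j\ge1}c_j(\vt)x_{tj}
\]
is a stationary ergodic sequence of continuous functions on $\Xi$, and $R_t^*$ is independent of $\ep_t$. Backward iteration gives $R_t^*(\vt_0)=1$. The argument in Step 4 of the proof of Theorem~\ref{thm:garch} applies to linear relations among the $x_{0j}$. It shows that $R_0^*(\vt)=1$ a.s.\ only for $\vt=\vt_0$, and that $w'\pa_\vt R_0^*(\vt_0)=0$ a.s.\ only for $w=0$.

The weights $p_{tj}=c_j(\vt_0)x_{tj}$ sum to one, and $\E p_{tj}\le\E p_{tj}^s\le C\rho^{sj}$. By Jensen's inequality, $\Lambda_t=\sum_jp_{tj}e^{2\delta j}$ satisfies $\E\Lambda_t^8<\infty$ for a small $\delta>0$. In particular, $\Lambda_t=o(t)$ almost surely. Since $c_j$ has nonnegative coefficients and degree at most $j$, there is a closed ball $\Xi_0$ around $\vt_0$, inside the interior of $\Xi$, on which
\[
e^{-\delta j}c_j(\vt_0)\le c_j(\vt)\le e^{\delta j}c_j(\vt_0)\qquad\text{for all }j .
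\]
On $\Xi_0$, Jensen's inequality gives $1/R_t^*\le\Lambda_t$. Also $\|\pa_\vt^kR_t^*\|\le C\Lambda_t$ for $0\le k\le3$. Thus
\[
\Sigma=\tfrac12\E\big\{\pa_\vt R_0^*(\vt_0)\,\pa_\vt R_0^*(\vt_0)'\big\}
\]
is finite and positive definite.

Given $\eta>0$, there is a random $t_0$ such that $|X_{t-j}^2/h_t-x_{tj}|\le\eta x_{tj}$ whenever $t-j\ge t_0$. The remaining terms of $R_t$ and $R_t^*$, including those from the intercept and the initial values, are $O(1/h_t)$ together with their derivatives. By \eqref{growth}, $\Lambda_t/h_t\to0$. Hence, almost surely as $t\to\infty$,
\begin{equation}\label{global}
\sup_\Theta|R_t-R_t^*|=o\big(1+\sup_\Xi R_t^*\big).
\end{equation}
Likewise, uniformly on $\Theta_0=[\omega_1,\omega_2]\times\Xi_0$,
\begin{equation}\label{local}
\frac{R_t}{R_t^*}\to1,\qquad\|\pa_\vt^k(R_t-R_t^*)\|=o(\Lambda_t)\ \ (k\le3),\qquad\|\pa_\omega\pa_\vt^kR_t\|=O(h_t^{-1})\ \ (k\le2).
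\end{equation}

\emph{Step 2: weighted averages.} Let $w_{nt}=h_t^{-\G_n/2}$. On the event \eqref{growth}, every nonnegative sequence with $n^{-1}\sum_{t\le n}z_t\to\bar z<\infty$ satisfies
\begin{equation}\label{abel}
\frac1{b_n}\sum_{t=1}^nw_{nt}z_t\to\bar z,\qquad\frac1{\tilde b_n}\sum_{t=1}^nw_{nt}^2z_t\to\bar z .
\end{equation}
Indeed, for $\eta\in(0,\lambda)$, the weight $w_{nt}$ lies between $(1+o(1))e^{-(\lambda\pm\eta)\G_nt/2}$, uniformly in $t$. These two families of weights decrease in $t$ and have diverging sums. By summation by parts, their weighted averages of $z_t$ tend to $\bar z$. Their sums are $b_n(1+O(\eta)+o(1))$. Letting $\eta\downarrow0$ proves the first limit, and the second is the first with $2\G_n$ in place of $\G_n$.

\emph{Step 3: separation.} For the normal density,
\[
g_1(z)=\tfrac12(2\pi)^{-\G/2}\big\{(z^2-1)e^{-\G z^2/2}+\G(1+\G)^{-3/2}\big\},
\]
which is smooth in $\G\in[0,1/2]$. Up to a term that does not depend on $\T$,
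\[
\tQ_n(\T)=\sum_{t=1}^nw_{nt}\Delta_{\G_n}(\ep_t,R_t(\T)),\qquad
\Delta_\G(z,R)=\int_1^Rv^{-1-\G/2}g_1(z/\sqrt v)\,dv .
\]
At $\T_0$ this sum is $O(1)$, because $R_t(\T_0)=1+O(\rho^t)$. The bounds $-\frac12 1_{\{|z|<1\}}\le g_1(z)\le\frac12(z^2+\G)$ give
\[
\Delta_\G(z,R)\le\bar\Delta(z):=1+z^2+2|z|^{-1/2}.
\]
For $z\ne0$, $\Delta_\G(z,R)$ is increasing in $R\le z^2$ and tends to $-\infty$ as $R\downarrow0$. With $\Delta_\G(z,0)=-\infty$, it is therefore upper semicontinuous in $(\G,z,R)$ for $z\ne0$ and $R\ge0$.

Apply the ergodic theorem, \eqref{global}, and \eqref{abel} to a countable convergence-determining class of bounded Lipschitz functions on $[0,1/2]\times\R\times C(\Theta)$. It follows that, almost surely, the $w_{nt}$-weighted empirical law of $(\G_n,\ep_t,R_t)$ converges weakly to the law of $(0,\ep_0,R_0^*)$. The weighted average of $\bar\Delta(\ep_t)$ also converges to its expectation. For a compact $\mathcal K\subset\Theta$, the portmanteau theorem, applied to the nonnegative lower semicontinuous function $\bar\Delta(z)-\sup_{\mathcal K}\Delta_\G(z,R(\T))$, yields
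\[
\limsup_n\frac1{b_n}\sup_{\mathcal K}\{\tQ_n(\T)-\tQ_n(\T_0)\}\le\E\sup_{\mathcal K}\Delta_0(\ep_0,R_0^*(\vt)).
\]
For $\vt\ne\vt_0$, we have $\E\Delta_0(\ep_0,R_0^*(\vt))=-\frac12\E(\log R_0^*+1/R_0^*-1)<0$, where the last integrand is $+\infty$ if $R_0^*=0$. Monotone convergence and a finite cover give, for all $\eta>0$,
\begin{equation}\label{sep3}
\limsup_n\frac1{b_n}\sup_{\T:\,\|\vt-\vt_0\|\ge\eta}\{\tQ_n(\T)-\tQ_n(\T_0)\}<0\qquad\text{a.s.}
\end{equation}

\emph{Step 4: the marginal posterior.} For $k=1,2,3$, $|g_k(z)|\le C(1+z^2)$ uniformly in $\G\in[0,1/2]$. The derivatives of $g_k$ in $\G$ and $z$ are bounded by a polynomial in $|z|$. At $\G=0$, $g_1(z)=(z^2-1)/2$ and $g_2(z)=-z^2/2$. By \eqref{local}, for large $t$ the first three $\vt$-derivatives of $\Delta_\G(\ep_t,R_t)$ are bounded on $\Theta_0$ by $C(1+\ep_t^2)\Lambda_t^8$. The ergodic theorem, \eqref{local}, and \eqref{abel} now give, almost surely,
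\[
-b_n^{-1}\pa_\vt^2\tQ_n(\T_0)\to\Sigma,\qquad\sup_{\Theta_0}\|\pa_\vt^3\tQ_n\|=O(b_n),\qquad
\sup_{\Theta_0}\|\pa_\omega\pa_\vt^k\tQ_n\|=O(1)\quad(k\le2).
\]
The last bound holds because the $t$th term is at most a polynomial in $t$ divided by $h_t$.

Let $\hat\omega_n$ be the intercept of the MDPDE. Put $F_n(\vt)=\tQ_n(\hat\omega_n,\vt)$ on $\Xi_0$ and $F_n(\vt)=\max_\omega\tQ_n(\omega,\vt)$ elsewhere. Then $\hat\vt_n$ maximizes $F_n$, and $\Pi_n^\vt$ has density proportional to $e^{F_n}\pi_n$, where
\[
\pi_n(\vt)=\int_{\omega_1}^{\omega_2}\exp\{\tQ_n(\omega,\vt)-F_n(\vt)\}\,\pi(\omega,\vt)\,d\omega .
\]
On $\Xi_0$, the exponent and its $\vt$-gradient are bounded uniformly in $n$. Elsewhere the exponent is nonpositive. Thus the $\pi_n$ are uniformly bounded, are equicontinuous at $\vt_0$, and satisfy $\inf_n\pi_n(\vt_0)>0$. By \eqref{sep3} and the derivative bounds, Lemma~\ref{lem:laplace} applies on $\Xi$ with $N_n=b_n$ and $J_n=\Sigma$. This proves the almost sure assertions, and shows that the posterior mean is $\hat\vt_n+o(b_n^{-1/2})$.

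Finally, with $\bar\sigma_t^2$ as in the proof of Theorem~\ref{thm:critical},
\[
\pa_\vt F_n(\vt_0)=\sum_{t=1}^nw_{nt}\,g_1(\ep_t)\,\pa_\vt\log\bar\sigma_t^2(\T_0)+O(1),
\]
where $g_1$ is taken at $\G=\G_n$. The summands are martingale differences. By \eqref{local} and \eqref{abel}, their conditional covariances sum to $\tilde b_n(\Sigma+o(1))$, and their conditional fourth moments sum to $O(\tilde b_n)=o(\tilde b_n^2)$. Hence $\tilde b_n^{-1/2}\pa_\vt F_n(\vt_0)$ converges in distribution to $\mathcal N(0,\Sigma)$. Since $\pa_\vt F_n(\vt_0)=b_n(\Sigma+o(1))(\hat\vt_n-\vt_0)$, the proof is complete.
\hfill$\Box$\medskip

\noindent{\bf Proof of Corollary \ref{cor}}\\
If $\lambda\le0$, then \eqref{decomp} and Lemma~\ref{lem:reflect} give $V(Y_n)\le2\max_{t\le n}|S_t|+O(\log n)=o(n^{2/3})$ almost surely. Since also $|\ep_n|\le n$ for large $n$, the rule eventually selects $\G$, and Theorem~\ref{thm:garch}(i) applies. If $\lambda>0$, then by \eqref{growth} the rule eventually selects $\G_n$, and Theorem~\ref{thm:explosive}(i) applies.
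\hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aaronson, J. (1997). \emph{An Introduction to Infinite Ergodic Theory}. American Mathematical Society.

Aoun, R., Brofferio, S., and Peign\'e, M. (2024). Recurrence of multidimensional affine recursions in the critical case. arXiv:2408.03853.

Babillot, M., Bougerol, P., and Elie, L. (1997). The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. \emph{Annals of Probability} 25, 478--493.

Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society} 85, 219--227.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{Journal of Econometrics} 52, 115--127.

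Brofferio, S., Peign\'e, M., and Pham, T. D. C. (2021). On the affine recursion on $\R_+^d$. arXiv:2003.09380.

Chan, N. H. and Ng, C. T. (2009). Statistical inference for non-stationary GARCH$(p,q)$ models. \emph{Electronic Journal of Statistics} 3, 956--992.

Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

Francq, C. and Zako\"ian, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.

Francq, C. and Zako\"ian, J.-M. (2013). Inference in nonstationary asymmetric GARCH models. \emph{Annals of Statistics} 41, 1970--1998.

Fujisawa, M., Adachi, M., and Matsubara, T. (2026). Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.

Ghosh, A. and Basu, A. (2016). Robust Bayes estimation using the density power divergence. \emph{Annals of the Institute of Statistical Mathematics} 68, 413--437.

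Grama, I., Mentemeier, S., and Xiao, H. (2026). On the tails of the invariant measure for multidimensional affine stochastic recursions in the critical case. arXiv:2609.25944.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. \emph{Scandinavian Journal of Statistics} 9, 79--94.

Heyde, C. C. and Johnstone, I. M. (1979). On asymptotic posterior normality for stochastic processes. \emph{Journal of the Royal Statistical Society, Series B} 41, 184--189.

H\"opfner, R. and L\"ocherbach, E. (2003). Limit theorems for null recurrent Markov processes. \emph{Memoirs of the American Mathematical Society} 161, no.~768.

Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process.~I. \emph{Journal of Mathematical Analysis and Applications} 1, 314--330.

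Lee, J. and Song, J. (2026). Robust Bayesian estimation in conditionally heteroscedastic time series models. arXiv:2602.06360.

Lee, S. and Song, J. (2009). Minimum density power divergence estimator for GARCH models. \emph{Test} 18, 316--341.

Li, D., Li, M., and Wu, W. (2014). On dynamics of volatilities in nonstationary GARCH models. \emph{Statistics and Probability Letters} 94, 86--90.

Li, D., Tj{\o}stheim, D., and Gao, J. (2016). Estimation in nonlinear regression with Harris recurrent Markov chains. \emph{Annals of Statistics} 44, 1957--1987.

Linton, O., Pan, J., and Wang, H. (2010). Estimation for a nonstationary semi-strong GARCH(1,1) model with heavy-tailed errors. \emph{Econometric Theory} 26, 1--28.

Marusic, J., Avella Medina, M., and Rush, C. (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.

Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

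Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research} 22(168), 1--53.

Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

Tao, Y., Gong, H., and Li, D. (2024). Asymmetric GARCH modelling without moment conditions. arXiv:2410.00574.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

\endgroup
\end{document}
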